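# Decentralized LQG Control of a Vehicle String to Within an Additive Constant, with Asymmetric Delayed Sharing or No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback LQG control of $n$ identical vehicles that follow an undisturbed leader. Each vehicle has two integrators, possibly further stable poles, and an actuation lag $\rho$. It measures only the gap to its predecessor, in Gaussian noise. Measurements are shared with per-hop delays $d_{12}\ge1$ downstream and $d_{21}\ge1$ upstream, either of which may be infinite. For $d_{12}>\rho$ the problem is not partially nested. For all these patterns we determine the optimal cost per vehicle up to an additive constant independent of $n$ and of the horizon $N$. It is an explicit multiple of $(1/\min(d_{12},\rho)+1/d_{21})^{-3}\ln\min(n,N)$. A perfect downstream link with delay $\rho$ therefore has bounded value. With no communication at all, a nonlinear law with bounded average effort has logarithmic cost, while every linear time-invariant law has long-run cost of order at least $n/\ln n$. The nonlinear law passes summary statistics through the motion of the vehicles. It requires a common clock, known vehicle indices and growing memory.

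## I. Introduction

In a formation of vehicles, information has two routes from one controller to the next. It can travel over a communication link, or through the plant, since each vehicle senses the motion of its neighbor. To know what the link is worth, one must know the best performance that is possible without it.

Most of what is known about optimal decentralized control concerns links that are at least as fast as the plant. Ho and Chu [1] proved that such *partially nested* LQG problems have linear optimal laws. Explicit two-player solutions exist for one-step delayed sharing [2] and for instantaneous one-way sharing [3]. Nayyar, Kalathil and Jain [4] index two-player patterns by their delays $(d_{12},d_{21})$ and treat $(1,0)$ and $(1,\infty)$. In the latter, a lower block triangular plant has an error-free, unlimited-rate link in one direction. They propose $n$-player output feedback under more general asymmetric patterns as the next step, and they note that longer delays destroy partial nestedness. Extensions to networks [5]–[8] keep partial nestedness or quadratic invariance as a hypothesis.

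Without that hypothesis, nonlinear laws can beat linear ones [9], even by an arbitrary factor [10]. There are structural results for delayed sharing [11], [12]. One can also bound the cost from below by enlarging the information until it is partially nested [13], but that does not show whether the bound can be approached. For a scalar plant with two controllers, Park and Sahai [14] found the optimal cost within a constant factor.

Vehicle strings with relative sensing are a standard lower block triangular example, and the results about them are largely negative. Identical linear time-invariant (LTI) controllers that follow their predecessors amplify disturbances geometrically [15]. Related limits hold for classes of heterogeneous LTI controllers [16]. Static symmetric relative feedback gives a gap variance proportional to $n$ [17], and one controller state per vehicle does not improve the scaling of coherence [18]. Farnam and Sarlette [19] show that worst-case errors grow with $n$ for all homogeneous controllers, including nonlinear and communicating ones. These results do not determine the optimal LQG cost.

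We determine that cost up to an additive constant, for a string of identical two-integrator vehicles behind an undisturbed leader and for every pair of positive delays. The optimization is over all measurable control laws. Table I lists some cases. The main contribution concerns the patterns that are not partially nested. To our knowledge, no such problem has previously been solved to this accuracy uniformly in the number of players.

**Table I.** Long-run cost per vehicle for double integrators with unit lag. Here $q$ is the weight on the gap and $V$ is the disturbance variance.

| $(d_{12},d_{21})$ | Partially nested | Optimal cost | Law |
|---|---|---|---|
| $(1,1)$ | yes | $\frac32qV\ln n+O(1)$ | LTI |
| $(1,\infty)$ | yes | $12qV\ln n+O(1)$ | LTI |
| $(d,1)$, $2\le d\le\infty$ | no | $\frac32qV\ln n+O(1)$ | nonlinear |
| $(d,\infty)$, $2\le d\le\infty$ | no | $12qV\ln n+O(1)$ | nonlinear |
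| $(\infty,\infty)$, LTI laws only | no | at least $qVn/(128\ln n)$ for large $n$ | |

The main tool is a simulation theorem. Any linear law whose kernel is smooth and lies strictly inside the plant's propagation cone can be reproduced without the downstream link. The time-averaged mean-square error is bounded independently of $n$.

Several ingredients are borrowed. Removing past inputs from the measurements is the static reduction of [1]. Finite propagation speed is also the obstruction used in [19]. Signaling by quantized actions appears in [9], [10], and our modulation is a form of Tomlinson precoding [20]. Summarizing distant data by moments at many scales comes from the fast multipole method [21]. Relaying at positive speed over many noisy hops is studied in [22]. We need no error-correcting code, because our cost limits only the average power.

## II. The $(d_{12},d_{21})$ information sharing pattern

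All signals vanish at negative times, and $\lambda$ denotes the unit delay. Let $p_i$ be the deviation of vehicle $i$ from its nominal trajectory. As in [23], the leader stays on its trajectory, so $p_0=u_0=v_0=0$. For $1\le i\le n$ and $t\ge0$,

$$A(\lambda)p_i(t)=u_i(t-\rho)+v_i(t),\qquad e_i=p_i-p_{i-1},\qquad y_i=e_i+w_i. \tag{1}$$

The lag $\rho\ge1$ is an integer. The variables $v_i(t)$ and $w_i(t)$ are independent zero-mean Gaussians with variances $V>0$ and $W>0$.

We take $A(\lambda)=(1-\lambda)^2A_0(\lambda)$, where $A_0$ is a real polynomial with $A_0(0)=1$ and no zeros in $|\lambda|\le1$. The double integrator is $A_0=1$. Let $h(\tau)$ be the coefficient of $\lambda^{\tau-1}$ in $1/A$. By partial fractions,

$$h(\tau)=h_1\tau+h_0+O(\vartheta^\tau),\qquad h_1=1/A_0(1),\quad 0<\vartheta<1. \tag{2}$$

Let $d_{12},d_{21}\in\{1,2,\dots,\infty\}$. The delay $d(j,i)$ from $j$ to $i$ is $d_{12}(i-j)$ for $j<i$, zero for $j=i$, and $d_{21}(j-i)$ for $j>i$. The information structure is

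$$\mathcal F_i(t)=\sigma\{y_j(s):\ s+d(j,i)\le t\}. \tag{3}$$

A control law makes each $u_i(t)$ a measurable function of these observations. By the triangle inequality, $\mathcal F_j(s)\subseteq\mathcal F_i(t)$ whenever $s+d(j,i)\le t$. Inputs are therefore shared along with measurements. The input $u_j(s)$ first affects $y_{j+1}$ at time $s+\rho$, so the pattern is partially nested when $d_{12}\le\rho$ and in general not otherwise.

For weights $q,r>0$, the cost per vehicle and per step is

$$J_{n,N}=\frac1{nN}\sum_{i=1}^n\sum_{t=0}^{N-1}\mathbb E\big[q\,e_i(t)^2+r\,u_i(t)^2\big],\qquad J_{n,\infty}=\limsup_{N\to\infty}J_{n,N}. \tag{4}$$

Its infimum over all laws is $J^*_{n,N}(d_{12},d_{21})$. With $1/\infty=0$, put

$$a=\min(d_{12},\rho),\qquad b=d_{21},\qquad c=\frac1a+\frac1b,\qquad \Gamma=\frac{12Vh_1^2}{c^3}. \tag{5}$$

Constants $C$ and $O(\cdot)$ may depend on the model and on the delays. They never depend on $n$, $N$, $i$ or $t$.

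### 1) Information available under an arbitrary law

Write $\alpha_i(t)=u_i(t-\rho)$, and call $\xi_i=A^{-1}\alpha_i$ the *displacement* of vehicle $i$. Then

$$p_i(t)=\xi_i(t)+\sum_{\tau\ge1}h(\tau)\,v_i(t+1-\tau). \tag{6}$$

Since $A(0)=1$, choosing $u_i(t-\rho)$ is the same as choosing $\xi_i(t)$. Define also

$$\eta_i=Ay_i-\alpha_i+\alpha_{i-1}=v_i-v_{i-1}+Aw_i. \tag{7}$$

These variables are Gaussian, have bounded variance, and do not depend on the law. Define $\delta(j,i)$ in the same way as $d(j,i)$, with $(a,b)$ in place of $(d_{12},d_{21})$, and let

$$\mathcal G_i(t)=\sigma\{\eta_j(s):\ s+\delta(j,i)\le t\}.$$

**Lemma 1.** *Under every control law, $\mathcal F_i(t)\subseteq\mathcal G_i(t)$.*

*Proof.* We use induction on $t$. Let $s+d(j,i)\le t$. By (7), $y_j=A^{-1}\eta_j+\xi_j-\xi_{j-1}$. By the induction hypothesis, $\xi_j(s)$ is $\mathcal G_j(s-\rho)$-measurable and $\xi_{j-1}(s)$ is $\mathcal G_{j-1}(s-\rho)$-measurable. Both fields lie in $\mathcal G_j(s)$, because $a\le\rho$. Finally, $\mathcal G_j(s)\subseteq\mathcal G_i(t)$, because $\delta\le d$. ∎

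Call a family $\xi$ *adapted* if each $\xi_i(t)$ is square integrable and $\mathcal G_i(t)$-measurable. Such a family need not come from a control law. It defines positions and gaps through (6), and we write

$$S_t(\xi)=\frac1n\sum_{i=1}^n\mathbb E\,e_i(t)^2 .$$

**Proposition 1.** *Every adapted $\xi$ satisfies $S_t(\xi)\ge\Gamma\ln\min(n,t+1)-C$ for all $t\ge0$.*

The proof is in the Appendix. Its idea is that a vehicle can know about disturbances of age $\tau$ only within a window of about $c\tau$ vehicles, and gap measurements do not reveal their mean over that window. The unobserved mean costs about $\Gamma/\tau$, and these costs add over all ages.

### 2) A linear law for the partially nested case

For a kernel $K(i,j,\tau)$, write

$$(K\star\eta)_i(t)=\sum_{j=1}^n\sum_{\tau\ge1}K(i,j,\tau)\,\eta_j(t+1-\tau).$$

**Definition 1.** A kernel is *regular*, of order $\kappa\in\{0,1,\dots\}$ and onset $L$, if the following hold.

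- **(R1)** $K(i,j,\tau)=0$ unless $\tau\ge L$ and $\delta(j,i)\le\tau-\tau^{9/10}$.
- **(R2)** For each $i$, the values with $1\le j\le i$ extend to a smooth function of $(j,\tau)\in\mathbb R\times[1,\infty)$. For every $\nu\ge0$, its partial derivatives of order $\nu$ are bounded by $C_\nu\tau^{\kappa-9\nu/10}$, with $C_\nu$ independent of $i$ and $n$.

**Proposition 2.** *For every $L\ge4^{10}$ there is a regular kernel of order $1$ and onset $L$ such that $\xi=K\star\eta$ satisfies, for all $i$ and $t$,*

$$S_t(\xi)\le\Gamma\ln\min(n,t+1)+C,\qquad \mathbb E\,(A\xi_i(t))^2\le C .$$

*The constant may depend on $L$. If $b=\infty$, the kernel does not depend on $n$.*

The proof is in the Appendix.

Suppose that $d_{12}\le\rho$ and $L^{9/10}\ge\rho+1$. Then $\delta=d$, and vehicle $j$ can compute $\eta_j(s)$ at time $s$ from (7). By (R1), $(K\star\eta)_i(t)$ involves only values $\eta_j(s)$ with $s+d(j,i)\le t-\rho$. Hence $u_i(t)=A(K\star\eta)_i(t+\rho)$ is an admissible LTI law.

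## III. The $(\infty,d_{21})$ information sharing pattern

We now remove the downstream link, so that $a=\rho$. When $d_{21}=\infty$ as well, each vehicle knows only its own noisy gaps.

### 1) Summary statistics carried by the plant

Vehicle $i$ can no longer compute $\eta_i$. It can still compute

$$z_i:=Ay_i-\alpha_i=\eta_i-\alpha_{i-1}. \tag{8}$$

We use this identity in two ways. First, it is a noisy channel from vehicle $i-1$ to vehicle $i$. Second, it splits $\eta_i$ into a part known to $i$ and a part known to $i-1$. A linear statistic of $\eta$ can therefore be accumulated along the string, with each vehicle adding the parts that it knows. All inputs cancel from the sum, including those spent on signaling.

The statistics are moments of $\eta$ over boxes in space and time. Data of age about $\ell$ enter a regular law through few such moments, so they need only a fraction $O(\ell^{-1/5})$ of the time slots. Sending their bits with amplitude $\log_2\ell$ makes errors rarer than any power of $1/\ell$. The resulting average powers have a finite sum over $\ell=2^k$.

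**Theorem 1.** *Let $d_{12}=\infty$ and $1\le d_{21}\le\infty$. For each $\kappa$ there is $L_0=L_0(\kappa,\rho)$ with the following property. For every regular kernel $K$ of order $\kappa$ and onset $L\ge L_0$, there is a control law whose displacement $\tilde\xi$ satisfies*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\big(\tilde\xi_i(t)-(K\star\eta)_i(t)\big)^2\le C\qquad\text{for all }i\le n\text{ and }N\ge1. \tag{9}$$

*The constant depends on $K$ only through $\kappa$ and the $C_\nu$. The rule of vehicle $i$ depends on $K$ and $n$ only through the row $K(i,\cdot,\cdot)$.*

The proof, which specifies the law completely, is in the Appendix.

**Remark 1.** Theorem 1 does not involve the cost. Its proof uses only that $A$ is a polynomial with $A(0)=1$, so it also holds for vehicles with any other poles.

### 2) The optimal cost

**Theorem 2.** *For the system (1), the information structure (3) and any $d_{12},d_{21}\in\{1,2,\dots,\infty\}$, there is a constant $C$ such that, for all $n\ge1$ and $1\le N\le\infty$,*

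$$\left|\,J^*_{n,N}(d_{12},d_{21})-\frac{12\,qV}{A_0(1)^2}\Big(\frac1{\min(d_{12},\rho)}+\frac1{d_{21}}\Big)^{-3}\ln\min(n,N)\right|\le C. \tag{10}$$

*The upper bound is achieved by a law that does not depend on $N$ and satisfies $\frac1N\sum_{t<N}\mathbb E\,u_i(t)^2\le C$ for every $i$ and every finite $N$. This law is LTI if $d_{12}\le\rho$, and it does not use the downstream link if $d_{12}>\rho$. If $d_{21}=\infty$, it does not depend on $n$.*

*Proof.* We have $\min(n,t+1)\ge\min(n,N)(t+1)/N$ for $t<N$, and $N!\ge(N/e)^N$. Hence

$$\ln\min(n,N)-1\le\frac1N\sum_{t<N}\ln\min(n,t+1)\le\ln\min(n,N). \tag{11}$$

By Lemma 1, a law with finite cost has an adapted displacement over the horizon. Proposition 1 and (11) give the lower bound.

For the upper bound, take $K$ from Proposition 2 with $L=\max\{4^{10},L_0(1,\rho),(\rho+1)^2\}$, and put $\xi=K\star\eta$. If $d_{12}\le\rho$, the LTI law of Section II has the required properties.

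If $d_{12}>\rho$, use the law of Theorem 1 and put $\Delta=\tilde\xi-\xi$, with $\Delta_0=0$. Gaps are affine in the displacement, so the parallelogram identity gives

$$S_t(\xi+\Delta)+S_t(\xi-\Delta)=2S_t(\xi)+\frac2n\sum_{i=1}^n\mathbb E\big(\Delta_i(t)-\Delta_{i-1}(t)\big)^2 .$$

The family $\xi-\Delta=2\xi-\tilde\xi$ is adapted, by (R1), Lemma 1 and (9). Apply Proposition 1 to it and Proposition 2 to $\xi$. This yields

$$S_t(\tilde\xi)\le\Gamma\ln\min(n,t+1)+C+\frac8n\sum_{i=1}^n\mathbb E\,\Delta_i(t)^2 .$$

By (9), the last term has a bounded time average. The input is $u_i(t)=A\xi_i(t+\rho)+A\Delta_i(t+\rho)$. Its time-averaged second moment is bounded by Proposition 2 and (9). Now (11) gives the upper bound for finite $N$. The law does not depend on $N$, so the case $N=\infty$ follows. ∎

**Corollary 1.** *For every $d_{21}\ge1$ there is $C$ such that, for all $n$ and $N$,*

$$0\le J^*_{n,N}(\infty,d_{21})-J^*_{n,N}(\rho,d_{21})\le C .$$

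For $\rho=1$ and $d_{21}=\infty$, this compares the $n$-player version of the $(1,\infty)$ pattern of [4] with no communication. Both costs diverge as $n$ and $N$ grow, and their difference stays bounded. By (10), an upstream link does lower the leading term, and so does a downstream link that is faster than the plant.

**Remark 2.** The undisturbed leader is essential. If instead $Ap_0=v_0$ with white noise $v_0$, then by Lemma 1 $p_n(t)$ is independent of the last $a(n-1)$ values of $v_0$. For large $t$, $\mathbb E(p_n-p_0)^2$ is then at least of order $n^3$. Since $p_n-p_0=\sum_ie_i$, every law has long-run cost at least of order $n$.

**Remark 3.** The nonlinear law uses the exact model, the vehicle's index and a common clock. Its memory grows with time, and its effort is bounded on average, not pointwise. The constants produced by the proof are very large. We present it as a statement about what is achievable, not as a practical design.

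### 3) Linear time-invariant laws

Without communication, no choice of LTI controllers comes close to (10).

**Theorem 3.** *Let $d_{12}=d_{21}=\infty$ and $A_*=\max_{0\le\lambda\le1}|A_0(\lambda)|$. There is $n_0$, depending only on $V/W$, such that for $n\ge n_0$ every law $u_i=-k_i(\lambda)y_i$ satisfies*

$$J_{n,\infty}\ge\frac{qV}{128A_*^2}\cdot\frac n{\ln n}.$$

*The $k_i$ may be arbitrary real power series, depending on both $i$ and $n$.*

The proof is in the Appendix. By Theorem 2, restricting to LTI laws multiplies the optimal long-run cost by a factor of order at least $n/\ln^2n$.

## IV. Future Work

Theorem 3 does not cover time-varying linear laws, and we do not know whether they can attain (10) without communication. Our law relies on rare large pulses. Under a hard limit on the signaling amplitude, we expect the information velocity of a noisy line [22] to replace $1/\rho$ in (10). It would also be useful to extend Theorem 1 to planar formations and to subsystems that are coupled through their states.

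## Appendix: Proofs of Theorems and Propositions

### Proof of Proposition 1

We first record an inequality. Let $f$ be supported on $\{1,\dots,M\}$. Summation by parts gives

$$\sum_k|f_k|=\sum_{k=1}^{M+1}\Big(\frac{M+2}2-k\Big)\big(|f_k|-|f_{k-1}|\big).$$

The squares of the weights sum to $M(M+1)(M+2)/12$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_k|f_k|\Big)^2\le\frac{(M+1)^3}{12}\sum_k(f_k-f_{k-1})^2. \tag{12}$$

Fix an age $1\le\tau\le\min(n/4,\,t+1)$ and put $s=t+1-\tau$. Define

$$\Phi_{ij}=\frac{\mathbb E[p_i(t)v_j(s)]}V,\qquad \mathcal D_j(\tau)=\sum_{i=1}^n(\Phi_{ij}-\Phi_{i-1,j})^2 .$$

Let $m_a=\lfloor(\tau-1)/a\rfloor$ and $m_b=\lfloor(\tau-1)/b\rfloor$. The generators of $\mathcal G_i(t)$ with time index $s$ are the $\eta_j(s)$ with $i-m_a\le j\le i+m_b$. They involve $v_j(s)$ only for $j$ in the window

$$I_i=[\,i-m_a-1,\ i+m_b\,].$$

No other generator involves a disturbance at time $s$. The window contains $M=m_a+m_b+2$ integers, with $M\le2\tau$ and $M+1\le c\tau+3$.

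If $j\notin I_i$, then $v_j(s)$ is independent of $\mathcal G_i(t)$, and (6) gives $\Phi_{ij}=0$. Thus each column of $\Phi$ is supported on $M$ consecutive rows.

Now let $M<i\le n-M$, so that $I_i\subseteq[1,n]$. By (7), the sum $\sum_{j\in I_i}v_j(s)$ is uncorrelated with every generator of $\mathcal G_i(t)$. These variables are jointly Gaussian, so the sum is independent of $\xi_i(t)$. By (6),

$$\sum_{j\in I_i}\Phi_{ij}=h(\tau). \tag{13}$$

Every column that occurs in (13) is supported in the rows $2,\dots,n-1$. Hence (12) applies to it, with $\mathcal D_j(\tau)$ as the sum of squared differences. Sum (13) over the $n-2M$ rows, apply (12) to each column, and use Cauchy–Schwarz over the columns:

$$(n-2M)^2h(\tau)^2\le\frac{(M+1)^3}{12}\;n\sum_{j=1}^n\mathcal D_j(\tau).$$

With (2), this gives

$$\frac1n\sum_j\mathcal D_j(\tau)\ge\frac{12\,h(\tau)^2}{(c\tau+3)^3}\Big(1-\frac{4\tau}n\Big)^2\ge\frac{12h_1^2}{c^3\tau}-\frac C{\tau^2}-\frac Cn .$$

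The variables $v_j(s)/\sqrt V$ are orthonormal. By Bessel's inequality, $S_t(\xi)\ge\frac Vn\sum_\tau\sum_j\mathcal D_j(\tau)$. Summing over $\tau\le\min(n/4,\,t+1)$ proves the claim. ∎

### Proof of Proposition 2

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

*Step 1: the profile.* The extremal functions for (12) are parabolas, so let $X$ have the density

$$\phi(x)=6c^{-3}(x+1/b)(1/a-x),\qquad -1/b\le x\le1/a .$$

This density is Lipschitz on $\mathbb R$, and $\int(\phi')^2=12/c^3$. Let $Y$ be independent of $X$, with a smooth density supported in $[\frac1{4a},\frac1{2a}]$.

For $\tau\ge L$ put $\varepsilon=2\tau^{-1/10}\le\frac12$. Let $F_\tau$ and $\phi_\tau$ be the distribution function and the density of $(1-\varepsilon)X+\varepsilon Y$. Convolution with a probability density increases no $L^p$ norm. Hence $\phi_\tau$ and $\phi_\tau'$ are bounded uniformly in $\tau$, and

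$$\int(\phi_\tau')^2\le\frac{12}{c^3(1-\varepsilon)^3}\le\frac{12}{c^3}+C\tau^{-1/10}. \tag{14}$$

Let $F_\tau^\infty$ be the function obtained in the same way with $b=\infty$. It vanishes on $(-\infty,0]$.

*Step 2: the kernel.* With $x=(i-j)/\tau$, define

$$\theta=\chi\Big(\frac i\tau\Big)\chi\Big(\frac{n+1-i}\tau\Big),\qquad H=\theta F_\tau(x)+(1-\theta)F_\tau^\infty(x),$$

$$g(\tau)=(h_1\tau+h_0)\,\chi(\tau/L),\qquad \Psi=gH,\qquad K=\Psi-g\,\mathbf 1_{j\le i}.$$

The last three are zero for $\tau\le L$. If $b=\infty$, then $H=F_\tau(x)$, which does not involve $n$. In all cases, the cutoff $\theta$ ensures that

$$\Psi(0,j,\tau)=0\quad(j\ge1),\qquad \Psi(i,n+1,\tau)=0\quad(i\le n). \tag{15}$$

*Step 3: regularity.* Suppose $K\ne0$. If $j\le i$, then $H\ne1$, which forces $ax<1-\varepsilon/2$. If $j>i$, then $H\neq0$, which forces $b<\infty$ and $b|x|<1-\varepsilon$. Since $\varepsilon\tau/2=\tau^{9/10}$, (R1) holds.

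For (R2), let $F_Y$ be the distribution function of $Y$. Then

$$F_\tau(x)=\mathbb E\,F_Y(\zeta),\qquad \zeta=X+\frac{i-j-\tau X}{2\tau^{9/10}} .$$

The derivatives of $F_Y$ vanish unless $0\le\zeta\le1$. In that range the numerator above is $O(\tau^{9/10})$, so each derivative of $\zeta$ of order $\nu\ge1$ in $(i,j,\tau)$ is $O(\tau^{-9\nu/10})$. By the chain rule, the same bound holds for $F_\tau(x)$ and $F_\tau^\infty(x)$. Derivatives of order $\nu$ of $\theta$ and $g$ are $O(\tau^{-\nu})$ and $O(\tau^{1-\nu})$. Therefore

$$|\partial^\nu\Psi|\le C_\nu\,\tau^{1-9\nu/10}, \tag{16}$$

and $\Psi-g$ is an extension that satisfies (R2) with $\kappa=1$.

*Step 4: the closed loop.* Write $Df(i,j)=f(i,j)-f(i-1,j)$ and $D^*f(i,j)=f(i,j)-f(i,j+1)$. Let $I=\mathbf 1_{i=j}$, and let $A$ act on the age variable of a kernel. Substitute (7) into $\xi=K\star\eta$ and sum by parts in $j$. Using (15) and (6), we get

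$$\begin{aligned}
\xi&=(D^*\Psi-gI)\star v+(AK)\star w,\\
e&=\big(DD^*\Psi+(h-g)DI\big)\star v+\big(AD\Psi-(Ag)I\big)\star w,\\
A\xi&=\big(AD^*\Psi-(Ag)I\big)\star v+(A^2K)\star w .
\end{aligned}$$

The noises are white, so each variance is a weighted sum of squared kernel entries.

The sequence $Ag$ has finite support, because $A$ contains the factor $(1-\lambda)^2$. The kernels $AD\Psi$, $AD^*\Psi$ and $A^2K$ vanish for $|i-j|>\tau+1$. Each involves at least three differences, so each is $O(\tau^{-17/10})$ by (16). Their squared entries in any row therefore sum to at most $C\sum_\tau\tau\cdot\tau^{-17/5}<\infty$. This proves the bound on $A\xi$, and shows that $w$ contributes $O(1)$ to $\mathbb E\,e_i(t)^2$.

The sequence $h-g$ is absolutely summable by (2), and $DD^*\Psi$ is bounded. Hence

$$\mathbb E\,e_i(t)^2\le C+V\sum_{2L<\tau\le t+1}s_i(\tau),\qquad s_i(\tau)=(h_1\tau+h_0)^2\sum_{j=1}^n(DD^*H)^2 .$$

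*Step 5: the leading term.* The densities of $F_\tau$ and $F_\tau^\infty$ and their first derivatives are bounded, so $DD^*H=O(\tau^{-2})$. It vanishes for $|i-j|>\tau+2$. Thus in every row

$$s_i(\tau)\le C\min(\tau,n)/\tau^2. \tag{17}$$

In all but at most $4\tau$ rows, $\theta=1$ at both $i$ and $i-1$. In such a row,

$$DD^*H=\tau^{-2}\int\big(1-|y-(i-j-1)|\big)_+\,\phi_\tau'(y/\tau)\,dy .$$

These triangular weights have integral one, and their sum over $j$ is at most one. Jensen's inequality and (14) give

$$s_i(\tau)\le\frac{(h_1\tau+h_0)^2}{\tau^3}\int(\phi_\tau')^2\le\frac{12h_1^2}{c^3\tau}+C\tau^{-11/10}.$$

For $\tau\le n$, use (17) in the remaining rows. The average of $s_i(\tau)$ over $i$ is then at most $12h_1^2/(c^3\tau)+C\tau^{-11/10}+C/n$. For $\tau>n$, (17) bounds it by $Cn/\tau^2$. Summing over $\tau\le t+1$ completes the proof. ∎

### Proof of Theorem 1

We first build a bit channel for each dyadic age. We then use it to accumulate moments of $\eta$, and recover $K\star\eta$ from these by Taylor expansion.

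*Step 1: levels.* Put $\omega=\kappa+4$ and $m=10\omega$. Level $k$ has the parameters

$$\ell=2^k,\qquad B=\lceil\ell^{4/5}\rceil,\qquad R=\lceil\ell^{2/5}\rceil,\qquad P_k=2^{\lceil k/5\rceil}.$$

Choose $k_0$ so large that $\sum_{k\ge k_0}1/P_k\le1$ and, for all $k\ge k_0$,

$$\begin{gathered}
B\ge\max(\rho,P_k),\qquad 3B+1\le(\ell/2)^{9/10},\qquad(\rho+1)B\le\ell,\\
(R-1)B\ge2\ell,\qquad 2kB^2\le\ell^2,\qquad Rm^2(\omega+2)k\le\lfloor B/P_k\rfloor .
\end{gathered} \tag{18}$$

Set $L_0=2^{k_0}$. Choose pairwise disjoint sets $\mathcal S_k\subset\mathbb Z$ for $k\ge k_0$, where $\mathcal S_k$ is a residue class modulo $P_k$. This can be done in increasing order of $k$, because the earlier sets form a union of classes modulo $P_k$ of density less than one.

*Step 2: the bit channel.* The *local time* of vehicle $i$ at time $t$ is $t-\rho i$. Step 4 defines a target $\hat\xi_i(t)$, known to vehicle $i$ at time $t-\rho$. When it has no bit to send, the vehicle chooses $\alpha_i(t)$ so that $\tilde\xi_i(t)=\hat\xi_i(t)$.

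Bits of level $k$ are sent only at local times in $\mathcal S_k$, and only at times $t\ge B$. To send $x\in\{0,1\}$, the vehicle takes the value

$$\alpha_i(t)\in k(2\mathbb Z+x)$$

that brings $\tilde\xi_i(t)$ nearest to the target, breaking ties downward. Since $A(0)=1$, it misses the target by at most $k$. There are no such times before $N$ if $N\le B$, and at most $N/P_k+1\le2N/P_k$ otherwise. Hence, on every sample path,

$$\frac1N\sum_{t<N}\big(\tilde\xi_i(t)-\hat\xi_i(t)\big)^2\le\sum_{k\ge k_0}\frac{2k^2}{P_k}<\infty. \tag{19}$$

Vehicle $i+1$ reads the bit as the parity of the integer nearest to $-z_{i+1}(t)/k$. By (8), this is correct if $|\eta_{i+1}(t)|<k/2$, whatever has happened before. It obtains the bit at time $t$, when it chooses $\alpha_{i+1}(t+\rho)$. So the bit that it sends at a given local time may depend on the bit that its predecessor sent at the same local time.

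*Step 3: the moments.* Fix a level. For integers $\beta\ge0$ and $\gamma\in\mathbb Z$, define the box

$$Q_{\beta\gamma}=\{(j,s):\ \beta B<j\le(\beta+1)B,\ \ \gamma B\le s-\rho j<(\gamma+1)B\}.$$

Let $\pi$ be a monomial of total degree less than $m$ in the coordinates $(j-\beta B)/B$ and $(s-\rho j-\gamma B)/B$. There are at most $m^2$ such monomials, and $0\le\pi\le1$ on the box. For each box and monomial put

$$Z_j=\sum_{s:\,(j,s)\in Q_{\beta\gamma}}\pi(j,s)\,z_j(s),\qquad U_j=\sum_{s:\,(j,s)\in Q_{\beta\gamma}}\pi(j,s)\,\alpha_{j-1}(s),$$

where empty sums are zero. By (8),

$$\mu_i:=\sum_{j\le i}(Z_j+U_j)=\sum_{(j,s)\in Q_{\beta\gamma},\ j\le i}\pi(j,s)\,\eta_j(s). \tag{20}$$

Vehicle $j$ knows both $Z_j$ and $U_{j+1}$ before time $(\gamma+1)B+\rho j$.

Each triple $(\beta,\gamma,\pi)$ has a *word*, which is an integer modulo $\ell^{\omega+2}$ written with $(\omega+2)k$ bits. It is sent by the vehicles $j\ge1$ with $\beta B\le j<(\beta+R)B$, according to the rule

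$$\text{outgoing word}=\text{incoming word}+\lfloor\ell^\omega Z_j\rfloor+\lfloor\ell^\omega U_{j+1}\rfloor\pmod{\ell^{\omega+2}}. \tag{21}$$

The first of these vehicles takes its incoming word to be zero. Vehicle $n$ follows the same rule as the others, although nobody reads its bits.

The words with a given $\gamma$ use the local times in $\mathcal S_k\cap[(\gamma+2)B,(\gamma+3)B)$. The slots of a word depend only on $\gamma$, $\pi$ and $\beta\bmod R$. By (18) there are enough slots to make these assignments disjoint. A vehicle sends words for at most $R$ consecutive values of $\beta$, so its words never collide.

Bits are sent with the least significant first. Each bit of the sum (21) then depends only on incoming bits that have already been read. The two addends are known before the first bit is chosen, because $B\ge\rho$. So the rule is causal.

Bits scheduled before time $B$ are not sent, and the receiver records zeros. This introduces no error. Indeed, if vehicle $j$ has such a bit, then $(\gamma+1)B+\rho j<0$. All addends up to that vehicle then involve only $z(s)$ with $s<0$ and $\alpha(s)$ with $s<\rho$, so the correct word is zero.

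A vehicle $i$ with $\beta B<i\le(\beta+R)B$ forms an estimate $\hat\mu_i$ as follows. It adds $\lfloor\ell^\omega Z_i\rfloor$ to its incoming word, takes the representative in $[-\ell^{\omega+2}/2,\ \ell^{\omega+2}/2)$, and divides by $\ell^\omega$. Always $|\hat\mu_i|\le\ell^2/2$.

At most $2B$ addends are rounded. Hence, if all bits of the word are read correctly up to vehicle $i$ and $|\mu_i|\le\ell^2/4$, then

$$|\hat\mu_i-\mu_i|\le2B\ell^{-\omega}. \tag{22}$$

No bound on the individual terms $Z_j$ and $U_j$ is needed, because the arithmetic is modular.

*Step 4: the target.* With $\chi$ as above, let $\psi_k(\tau)=\chi(2\tau/\ell)-\chi(\tau/\ell)$. This function is supported in $[\ell/2,2\ell]$, and $\sum_{k\ge k_0}\psi_k(\tau)=1$ for $\tau\ge L_0$. Fix $i$ and $t$. Using the extension in (R2), put

$$f_k(j,s)=\psi_k(t+1-s)\,K(i,j,t+1-s).$$

Then $(K\star\eta)_i(t)=\xi^{\rm up}+\sum_k\xi^k$. Here $\xi^k=\sum_{j\le i}\sum_sf_k(j,s)\eta_j(s)$, and $\xi^{\rm up}$ collects the terms with $j>i$.

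For $j>i$, both parts of $\eta_j(s)=z_j(s)+\alpha_{j-1}(s)$ reach vehicle $i$ over the upstream link by time $s+b(j-i)$. By (R1) and (18), vehicle $i$ therefore knows $\xi^{\rm up}$ exactly at time $t-\rho$. If $b=\infty$, this term is zero.

Call a box of level $k$ *active* if it contains a point $(j,s)$ with $j\le i$, $s\ge0$ and $f_k(j,s)\ne0$. For such a point, $\tau=t+1-s$ satisfies

$$\ell/2\le\tau\le2\ell,\qquad \rho(i-j)\le\tau-\tau^{9/10}.$$

It follows that $\beta B<i\le(\beta+1)B+2\ell\le(\beta+R)B$, so vehicle $i$ does form estimates for this box. It has them before time

$$(\gamma+3)B+\rho(i-1)\le s+3B+\rho(i-j)-\rho\le t+1-\tau^{9/10}+3B-\rho\le t-\rho. \tag{23}$$

By (R2), the derivatives of $f_k$ of order $\nu$ in the box coordinates are $O(\ell^{\kappa-9\nu/10}B^\nu)=O(\ell^{\kappa-\nu/10})$. Taylor's theorem at the origin of these coordinates gives, throughout the box,

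$$f_k(j,s)=\sum_\pi c_\pi\,\pi(j,s)+O(\ell^{-4}),\qquad |c_\pi|\le C\ell^\kappa. \tag{24}$$

Define

$$\hat\xi^k=\sum_{\text{active boxes}}\ \sum_\pi c_\pi\,\hat\mu_i,\qquad \hat\xi_i(t)=\xi^{\rm up}+\sum_{k\ge k_0}\hat\xi^k .$$

Only levels with $\ell\le2(t+1)$ have active boxes, so the sum is finite. The target is zero for $t<\rho$. By (23), it is known to vehicle $i$ at time $t-\rho$. This completes the definition of an admissible law.

*Step 5: the error.* Keep $i$ and $t$ fixed, and fix a level. Let $\Omega$ be the set of integer points of $[i-3\ell,i]\times[t-3\ell,t]$ with positive first coordinate.

Consider an active box, with $(j,s)$ as in Step 4. Suppose that $\eta_{j'}(s')$ occurs in its moments (20), or is the channel noise on one of its bits up to vehicle $i$. Then $j-B<j'\le i$, and $s'\le t$ by (23). Also

$$s'\ge\gamma B+\rho j'>s-(\rho+1)B\ge t-3\ell .$$

Thus $(j',s')\in\Omega$. The boxes are disjoint, so at most $|\Omega|\le C\ell^2$ of them are active.

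Let $\mathcal E$ be the event that $|\eta_{j'}(s')|<k/2$ throughout $\Omega$. The $\eta$ are zero-mean Gaussians of bounded variance, so

$$\mathbb P(\mathcal E^c)\le C\ell^2e^{-k^2/C}. \tag{25}$$

On $\mathcal E$, all the relevant bits are read correctly, and $|\mu_i|\le kB^2/2\le\ell^2/4$. By (22) and (24),

$$|\hat\xi^k-\xi^k|\le C\ell^2\cdot\ell^\kappa\cdot B\ell^{-\omega}+C\ell^2\cdot k\cdot\ell^{-4}\le C/\ell\qquad\text{on }\mathcal E .$$

On every sample path $|\hat\xi^k|\le C\ell^{\kappa+4}$, and $\|\xi^k\|_{L^4}\le C\ell^{\kappa+2}$. Hölder's inequality gives

$$\|\hat\xi^k-\xi^k\|_{L^2}\le\frac C\ell+C\ell^{\kappa+4}\,\mathbb P(\mathcal E^c)^{1/4}\le\frac{C'}\ell ,$$

since the right side of (25) decays faster than every power of $1/\ell$. Summing over the levels gives $\|\hat\xi_i(t)-(K\star\eta)_i(t)\|_{L^2}\le C$ for all $i$ and $t$. Together with (19), this proves (9). ∎

### Proof of Theorem 3

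We work with formal power series, and $\|f\|$ is the $\ell^2$ norm of the coefficients of $f$. Put

$$E_i=(A+\lambda^\rho k_i)^{-1},\qquad T_i=\lambda^\rho k_iE_i=1-AE_i,\qquad \Pi=\prod_{i=1}^nT_i .$$

The closed loop is $p_i=T_i(p_{i-1}-w_i)+E_iv_i$. So the response from $v_i$ to $e_i$ is $E_i$, and the response from $w_1$ to $p_n=\sum_ie_i$ is $-\Pi$. All variances are nondecreasing in time. With $J=J_{n,\infty}$, it follows that

$$qV\sum_i\|E_i\|^2\le nJ,\qquad qW\|\Pi\|^2\le n^2J. \tag{26}$$

Let $\varepsilon=8\ln n/n$, with $n$ so large that $\varepsilon<1$ and $n\varepsilon^2\le4$. Suppose that $J<qV/(16A_*^2\varepsilon)$. We evaluate $\Pi$ at $\lambda=1-\varepsilon$ in two ways, using the Cauchy–Schwarz bound $|f(1-\varepsilon)|\le\|f\|/\sqrt\varepsilon$.

First, $\Pi$ is divisible by $\lambda^n$, and $A_*\ge1$. By (26),

$$|\Pi(1-\varepsilon)|\le e^{-n\varepsilon}\frac{\|\Pi\|}{\sqrt\varepsilon}\le e^{-n\varepsilon}\,\frac n{4\varepsilon}\sqrt{V/W}.$$

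Second, the numbers $x_i=|1-T_i(1-\varepsilon)|$ satisfy $x_i\le A_*\varepsilon^{3/2}\|E_i\|$. By (26), $\sum_ix_i^2\le n\varepsilon^2/16\le\frac14$. Hence each $x_i\le\frac12$, and $\sum_ix_i\le n\varepsilon/4$. Therefore

$$|\Pi(1-\varepsilon)|\ge\prod_i(1-x_i)\ge e^{-2\sum_ix_i}\ge e^{-n\varepsilon/2}.$$

The two estimates give $n^4=e^{n\varepsilon/2}\le n^2\sqrt{V/W}$, which is false for large $n$. So $J\ge qV/(16A_*^2\varepsilon)$, which is the stated bound. ∎
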